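# Simple Recourse with Quadratic Costs and Polyhedral Constraints: A Short Proof of Hölder Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider simple recourse programs with convex quadratic first-stage cost, polyhedral constraints and positive sums of the shortage and surplus costs. Suppose that the marginal densities of the demand are bounded away from zero near an optimal tender. Gröwe and Römisch showed that a bounded optimal set then depends Hölder continuously, with exponent 1/2 in the Hausdorff distance, on small $L_1$-perturbations of the marginal distribution functions. We derive this theorem from one identity for the objective and one elementary lemma on polyhedra, and we prove both. The argument does not need the optimal set to be bounded. With a linear term added, the estimate holds for every perturbed distribution having finite first moments.

## 1 Introduction

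Gröwe and Römisch [4] describe the dispatch of electric power under random demand by a stochastic program with simple recourse. Since the demand distribution has to be estimated, one needs to know how far the optimal set can move when the distribution changes. Their main stability result, Theorem 3.5 of [4], bounds this movement by a multiple of the square root of the $L_1$-distance between the marginal distribution functions. It concerns small perturbations and assumes convex quadratic costs, polyhedral constraints, a nonempty bounded optimal set and a strict positivity condition on the recourse costs and marginal densities.

The proof in [4] verifies strong convexity of the expected recourse function, identifies the $L_1$-distance with a Wasserstein metric, and then invokes Theorem 2.7 of Römisch and Schultz [9]. Solvability of the perturbed programs and stability of the tenders are imported from [9] and from a preliminary version of [10]. The more recent paper [2] still refers to the proof in [9] for its corresponding estimate. The treatments in [11] and [3] split the program into an outer problem for the tenders and an inner parametric quadratic program. They then use a Lipschitz theorem for the solution sets of the latter (see [6]).

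Our proof consists of two steps:

(1) The increment of the objective is written as a sum of three nonnegative terms and an error that is bounded by a multiple of the $L_1$-distance. This bounds all three terms at once.

(2) The three terms determine a linear map, and every perturbed objective is constant on the fibres of this map. Moving within a fibre gives the existence of solutions and both halves of the Hausdorff estimate.

No general stability theorem, localization of the perturbed solutions, Wasserstein metric, duality or parametric quadratic program is needed. Apart from calculus and linear algebra, we use only that continuous functions attain their minima on compact sets.

The ingredients have well-known predecessors. The lemma on polyhedra is a special case of Hoffman's error bound [5]. Our proof of it is a variant of the familiar reduction to finitely many cones (cf. [8]). The description of a solution set by means of the gradient at one solution is due to Mangasarian [7]. Hoffman's bound is applied to a matrix augmented by the linear cost in [3], [13] and [1, Lemma 2.5], where it gives one-sided error bounds for a single objective. These arguments are the closest to ours. What we contribute is the arrangement (1), (2), which treats all perturbed objectives and both directions together. Our comparison with [9] rests on the accounts in [2] and [4], not on a line-by-line reading of the proof given there.

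Section 2 fixes the model and the assumptions. Section 3 proves Theorems 3.3 and 3.5 of [4]. For completeness, Section 4 proves the remaining stability statement, Theorem 3.1 of [4], which is not used in Section 3.

## 2 The simple recourse model

Let $g:\mathbb R^m\to\mathbb R$ be convex, let $C\subseteq\mathbb R^m$ be nonempty, closed and convex, and let $A$ be an $s\times m$ matrix. The recourse costs $q_r^+,q_r^-$ are real numbers with
$$w_r:=q_r^++q_r^-\ge 0\qquad(r=1,\dots,s),$$
and we put $w:=\max_r w_r$. All norms are Euclidean.

Let $\mathcal M$ be the set of Borel probability measures on $\mathbb R^s$ with finite first moments. The marginal distribution functions of $\nu\in\mathcal M$ are denoted by $F_{\nu r}$. Independence of the marginals is not required. We study the program
$$\min\{f_\nu(x):=g(x)+Q_\nu(Ax)\;:\;x\in C\},\tag{2.1}$$
where
$$Q_\nu(\chi):=\sum_{r=1}^s\int_{\mathbb R}\big(q_r^+\max\{t-\chi_r,0\}+q_r^-\max\{\chi_r-t,0\}\big)\,dF_{\nu r}(t).$$
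The function $f_\nu$ is finite and convex, hence continuous. We write $\varphi(\nu)$ for the optimal value of (2.1) and $\psi(\nu)$ for its optimal set, and we call $Ax$ the *tender* of $x$. Perturbations are measured by
$$d(\mu,\nu):=\sum_{r=1}^s\int_{\mathbb R}|F_{\mu r}(t)-F_{\nu r}(t)|\,dt .$$

Fubini's theorem gives
$$Q_\nu(\chi)=\sum_{r=1}^s\Big[q_r^+\int_{\chi_r}^\infty(1-F_{\nu r}(t))\,dt+q_r^-\int_{-\infty}^{\chi_r}F_{\nu r}(t)\,dt\Big].\tag{2.2}$$
Consequently, with oriented integrals,
$$Q_\nu(\chi+\tau)-Q_\nu(\chi)=\sum_{r=1}^s\int_0^{\tau_r}\big(w_rF_{\nu r}(\chi_r+t)-q_r^+\big)\,dt .\tag{2.3}$$

We fix $\mu\in\mathcal M$. In Section 3 we assume the following.

**(A1)** $w_r>0$ for $r=1,\dots,s$.

**(A2)** There are $x^*\in\psi(\mu)$ and $\varepsilon,\eta>0$ such that, with $\chi^*:=Ax^*$, each $F_{\mu r}$ is continuous at $\chi_r^*$ and
$$|F_{\mu r}(\chi_r^*+t)-F_{\mu r}(\chi_r^*)|\ge\varepsilon|t|\qquad(|t|\le\eta).$$

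Theorems 3.3 and 3.5 of [4] assume (A1) and that $\psi(\mu)$ is nonempty and bounded. They also assume that $\mu$ has marginal densities which are at least $\varepsilon_r>0$ on intervals $(a_r,b_r)$ whose product contains $A(\psi(\mu))$. These hypotheses imply (A2): take any $x^*\in\psi(\mu)$, put $\varepsilon:=\min_r\varepsilon_r$, and choose $\eta$ so small that $[\chi_r^*-\eta,\chi_r^*+\eta]\subset(a_r,b_r)$ for all $r$.

## 3 Stability analysis

We expand every objective around the same point $x^*$. Put
$$p_r:=w_rF_{\mu r}(\chi_r^*)-q_r^+,\qquad G_{\nu r}(t):=F_{\nu r}(\chi_r^*+t)-F_{\mu r}(\chi_r^*),$$
$$\gamma(x):=g(x)-g(x^*)+p^TA(x-x^*),\qquad R_\nu(\tau):=\sum_{r=1}^s w_r\int_0^{\tau_r}G_{\nu r}(t)\,dt .$$
By (2.3), we have for all $\nu\in\mathcal M$ and $x\in\mathbb R^m$
$$f_\nu(x)-f_\nu(x^*)=\gamma(x)+R_\nu(Ax-\chi^*).\tag{3.1}$$
The function $\gamma$ is convex, vanishes at $x^*$ and does not depend on $\nu$. We abbreviate
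$$\omega(\nu):=\max\{d(\mu,\nu)^{1/2},\,d(\mu,\nu)\}.$$

The first result holds for general convex $g$ and $C$.

**Theorem 3.1**

*Assume (A1) and (A2). Then $\gamma\ge0$ on $C$, and there is a constant $L_1>0$ such that*
$$\gamma(x)\le w\,d(\mu,\nu)\qquad\text{and}\qquad\|Ax-\chi^*\|\le L_1\,\omega(\nu)$$
*whenever $\nu\in\mathcal M$, $x\in C$ and $f_\nu(x)\le f_\nu(x^*)$. In particular, these estimates hold for all $x\in\psi(\nu)$, and $A(\psi(\mu))=\{\chi^*\}$.*

**Proof**

Each $G_{\mu r}$ is continuous at $0$ and vanishes there, so $R_\mu(\tau)=o(\|\tau\|)$ as $\tau\to0$. For $x\in C$ and $t\downarrow0$, the optimality of $x^*$, (3.1) and the convexity of $\gamma$ give
$$0\le f_\mu(x^*+t(x-x^*))-f_\mu(x^*)\le t\gamma(x)+o(t).$$
Hence $\gamma(x)\ge0$.

Next, let $\tau\ne0$ and $\lambda:=\min\{1,\eta/\|\tau\|\}$. Since $G_{\mu r}$ is nondecreasing, we have $tG_{\mu r}(t)\ge0$, and (A2) yields
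$$|G_{\mu r}(t)|\ge|G_{\mu r}(\lambda t)|\ge\varepsilon\lambda|t|\qquad(|t|\le\|\tau\|).$$
Integrating, and setting $\kappa:=\frac{\varepsilon}{2}\min_r w_r>0$, we obtain
$$R_\mu(\tau)\ge\kappa\lambda\|\tau\|^2=\kappa\min\{\|\tau\|^2,\eta\|\tau\|\}.$$
The resulting bound is trivial for $\tau=0$.

Finally, let $x\in C$ satisfy $f_\nu(x)\le f_\nu(x^*)$ and put $\tau:=Ax-\chi^*$. Then $\gamma(x)\le-R_\nu(\tau)$ by (3.1). Therefore
$$\gamma(x)+\kappa\min\{\|\tau\|^2,\eta\|\tau\|\}\le R_\mu(\tau)-R_\nu(\tau)\le w\,d(\mu,\nu),\tag{3.2}$$
where the last step uses $G_{\mu r}(t)-G_{\nu r}(t)=(F_{\mu r}-F_{\nu r})(\chi_r^*+t)$. Both terms on the left are nonnegative. The estimates follow with
$$L_1:=\max\{(w/\kappa)^{1/2},\,w/(\kappa\eta)\}.$$
Taking $\nu=\mu$ gives the last assertion. •

For $d(\mu,\nu)<1$ we have $\omega(\nu)=d(\mu,\nu)^{1/2}$, so this contains Theorem 3.3 of [4]. To pass from tenders to solutions, we need the following form of Hoffman's bound.

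**Lemma 3.2**

*Let $C=\{x\in\mathbb R^m: b_i^Tx\le\beta_i,\ i=1,\dots,k\}$, and let $M$ be a matrix with $m$ columns. Then there is $K>0$ such that for all $x,y\in C$ some $y'\in C$ satisfies*
$$My'=My\qquad\text{and}\qquad\|x-y'\|\le K\|M(x-y)\|.$$

**Proof**

For $I\subseteq\{1,\dots,k\}$ consider the closed cones
$$T_I:=\{u: b_i^Tu\le0\ \text{ for } i\in I\},\qquad D_I:=\{v\in T_I: v^Tu\le0\ \text{ for all }u\in T_I\cap\ker M\}.$$
If $v\in D_I\cap\ker M$, the choice $u=v$ shows that $v=0$. Thus $\|Mv\|$ is positive on the compact set of unit vectors in the finite union $\bigcup_ID_I$. Hence there is $K>0$ with $\|v\|\le K\|Mv\|$ on this union.

Given $x,y\in C$, let $y'$ be a point of the closed set $P:=\{z\in C:Mz=My\}$ nearest to $x$. Put $I:=\{i:b_i^Ty'=\beta_i\}$ and $v:=x-y'$. Then $v\in T_I$, because $x\in C$. If $u\in T_I\cap\ker M$, then $y'+tu\in P$ for small $t>0$. So $\|v-tu\|\ge\|v\|$ for these $t$, which forces $v^Tu\le0$. Hence $v\in D_I$, and $\|v\|\le K\|Mv\|=K\|M(x-y)\|$. •

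We now come to the main result, in which $d_H$ denotes the Hausdorff distance.

**Theorem 3.3**

*Assume (A1) and (A2), and let $g$ be convex quadratic and $C$ polyhedral. Then there is $L>0$ such that, for every $\nu\in\mathcal M$, the set $\psi(\nu)$ is nonempty and*
$$d_H(\psi(\mu),\psi(\nu))\le L\max\{d(\mu,\nu)^{1/2},\,d(\mu,\nu)\}.$$

**Proof**

Since $\gamma$ is convex quadratic and vanishes at $x^*$, there are a vector $\ell$ and a matrix $S$ with
$$\gamma(x^*+h)=\ell^Th+\|Sh\|^2\qquad(h\in\mathbb R^m).$$
If $x^*+h\in C$, then $\gamma(x^*+th)\ge0$ for $0\le t\le1$, and so $\ell^Th\ge0$. Define the linear map
$$Mh:=(\ell^Th,\ Sh,\ Ah),$$
and let $K$ be the constant of Lemma 3.2. Neither $M$ nor $K$ depends on $\nu$. We record two facts.

(a) By (3.1), $My'=My$ implies $f_\nu(y')=f_\nu(y)$ for every $\nu\in\mathcal M$.

(b) Let $y\in C$ satisfy $f_\nu(y)\le f_\nu(x^*)$, and put $h:=y-x^*$. By Theorem 3.1, the nonnegative numbers $\ell^Th$ and $\|Sh\|^2$ are both at most $w\,d(\mu,\nu)$, and $\|Ah\|\le L_1\omega(\nu)$. Hence
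$$\|M(y-x^*)\|\le\rho:=(w+w^{1/2}+L_1)\,\omega(\nu).$$

By Lemma 3.2 and (a), every $y$ as in (b) can be replaced by a point of $C$ that has the same value of $f_\nu$ and lies within distance $K\rho$ of $x^*$. A minimizer of $f_\nu$ on the compact set $\{z\in C:\|z-x^*\|\le K\rho\}$ therefore minimizes $f_\nu$ on $C$. Thus $\psi(\nu)\ne\emptyset$.

Now let $x\in\psi(\mu)$ and $y\in\psi(\nu)$ be arbitrary. Applied to $\mu$, fact (b) gives $Mx=Mx^*$. Applied to $\nu$, it then gives $\|M(x-y)\|\le\rho$. Using Lemma 3.2 for the pairs $(x,y)$ and $(y,x)$, we find $y',x'\in C$ with
$$My'=My,\quad\|x-y'\|\le K\rho,\qquad Mx'=Mx,\quad\|y-x'\|\le K\rho .$$
By (a), $y'\in\psi(\nu)$ and $x'\in\psi(\mu)$. This proves the assertion with $L:=K(w+w^{1/2}+L_1)$. •

**Remark 3.4**

The hypotheses of Theorem 3.5 in [4] imply those of Theorem 3.3 above (see Section 2). That theorem therefore follows, with the constants $L_2:=L$ and $\delta_2:=1$. Boundedness of $\psi(\mu)$ has not been used.

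It is noted in [4, Remark 3.4] that the exponent 1/2 is optimal. The next example shows that neither term of the maximum in Theorem 3.3 can be dropped.

**Example 3.5**

Let $m=s=1$, $g\equiv0$, $C=\mathbb R$, $A=1$ and $q_1^+=q_1^-=1$, and let $\mu$ be uniform on $[-1,1]$. By (2.3), $\psi(\nu)$ is the set of medians of $\nu$. In particular $\psi(\mu)=\{0\}$, and (A1), (A2) hold.

For $0<a\le1$, obtain $\nu_a$ from $\mu$ by moving the mass of $[0,a]$ to the point $a$. Then $\psi(\nu_a)=[0,a]$ and $d(\mu,\nu_a)=a^2/4$, so
$$d_H(\psi(\mu),\psi(\nu_a))=2\,d(\mu,\nu_a)^{1/2}.$$
On the other hand, translating $\mu$ by any $a>0$ makes both $d$ and $d_H$ equal to $a$.

**Remark 3.6**

Under the hypotheses of Theorem 3.3, the same proof gives a local Lipschitz estimate of the kind found in [12] and [11]. Put
$$b:=w\sqrt s\,\max_r\sup_t|F_{\mu r}(t)-F_{\nu r}(t)|.$$
The last member of (3.2) may be replaced by $b\|\tau\|$. If $b<\kappa\eta$, this yields $\|\tau\|\le b/\kappa$ and $\gamma(x)\le b^2/\kappa$. With these bounds in fact (b), we obtain
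$$d_H(\psi(\mu),\psi(\nu))\le K\big(b^2\kappa^{-1}+b\kappa^{-1/2}+b\kappa^{-1}\big).$$

## 4 Optimal values and upper semicontinuity

We return to general convex $g$ and $C$ as in Section 2 and drop (A1) and (A2). The following statement contains Theorem 3.1 of [4]. Its proof is the standard level-set argument.

**Proposition 4.1**

*Let $\psi(\mu)$ be nonempty and bounded, and put $c:=\max_r\max\{|q_r^+|,|q_r^-|\}$. Then, for every $\nu\in\mathcal M$, the set $\psi(\nu)$ is nonempty and*
$$|\varphi(\mu)-\varphi(\nu)|\le c\,d(\mu,\nu).$$
*Moreover, every open set containing $\psi(\mu)$ also contains $\psi(\nu)$ if $d(\mu,\nu)$ is sufficiently small.*

**Proof**

By (2.2), we have $|f_\mu-f_\nu|\le c\,d(\mu,\nu)$ on $\mathbb R^m$. This gives the estimate for the optimal values.

Choose $x^*\in\psi(\mu)$ and $\sigma>0$ such that $\psi(\mu)$ lies in the open ball of radius $\sigma$ around $x^*$. By compactness, there is $\beta>0$ with $f_\mu(x)\ge\varphi(\mu)+\beta$ for all $x\in C$ on the boundary of this ball. Convexity implies
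$$f_\mu(x)\ge\varphi(\mu)+\beta\sigma^{-1}\|x-x^*\|\qquad(x\in C,\ \|x-x^*\|\ge\sigma).$$
Hence the sets $N(\alpha):=\{x\in C:f_\mu(x)\le\varphi(\mu)+\alpha\}$ are compact. Since $f_\nu-f_\mu$ is bounded, the lower level sets of $f_\nu$ in $C$ are compact as well. Thus
$$\emptyset\ne\psi(\nu)\subseteq N(2c\,d(\mu,\nu)).$$
As $\alpha\downarrow0$, the compact sets $N(\alpha)$ decrease to $\psi(\mu)$. They therefore eventually lie in any given open set containing $\psi(\mu)$. •

## References

[1] A. Beck and S. Shtern, Linearly convergent away-step conditional gradient for non-strongly convex functions, Mathematical Programming 164(2017), 1-27 (numbering as in arXiv:1504.05002).

[2] M. Claus, R. Schultz and K. Spürkel, Strong convexity in stochastic programs with deviation risk measures, arXiv:1802.06585, 2018.

[3] D. Dentcheva and W. Römisch, Differential stability of two-stage stochastic programs, SIAM Journal on Optimization 11(2000), 87-112.

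[4] N. Gröwe and W. Römisch, A stochastic programming model for optimal power dispatch: Stability and numerical treatment, in: Stochastic Optimization (K. Marti, Ed.), Springer-Verlag, Berlin, 1992.

[5] A.J. Hoffman, On approximate solutions of systems of linear inequalities, Journal of Research of the National Bureau of Standards 49(1952), 263-265.

[6] D. Klatte and G. Thiere, Error bounds for solutions of linear equations and inequalities, Zeitschrift für Operations Research 41(1995), 191-214.

[7] O.L. Mangasarian, A simple characterization of solution sets of convex programs, Operations Research Letters 7(1988), 21-26.

[8] J. Peña, J. Vera and L. Zuluaga, New characterizations of Hoffman constants for systems of linear constraints, arXiv:1905.02894, 2019.

[9] W. Römisch and R. Schultz, Stability analysis for stochastic programs, Annals of Operations Research 30(1991), 241-266.

[10] W. Römisch and R. Schultz, Stability of solutions for stochastic programs with complete recourse, Mathematics of Operations Research 18(1993), 590-609.

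[11] W. Römisch and R. Schultz, Lipschitz stability for stochastic programs with complete recourse, SIAM Journal on Optimization 6(1996), 531-547.

[12] A. Shapiro, Quantitative stability in stochastic programming, Mathematical Programming 67(1994), 99-108.

[13] P.-W. Wang and C.-J. Lin, Iteration complexity of feasible descent methods for convex optimization, Journal of Machine Learning Research 15(2014), 1523-1548.
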